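# Sequential Credibility with Two Known Moments: Sharp Limits via Infinite Divisibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Landsman and Makov proposed a nonlinear credibility recursion for location families and associated with it the risk $1/(n\kappa+1/R_0)$, where $R_0$ is the variance of the structure distribution. We ask which constant can replace $\kappa$ if this is to be a bound for every $n$ and every structure distribution with the given mean and variance. Let the claims have a positive density with finite variance $V$ and finite Fisher information $I$. No estimator can guarantee a constant above an information number $K\in[1/V,I]$, and a sequential formula approaches $K$ as $R_0\to0$. The number $K$ equals the constant $1/V$ of linear credibility exactly when the claims are infinitely divisible.

We then let the fair premium follow a centered random walk whose steps are known only to have variance at most $q$. Under a regularity condition, we find the exact minimax constant, as $q\to0$, of time-homogeneous order-preserving formulae. Linear credibility is asymptotically minimax in this class if and only if the claims are self-decomposable and a Gaussian component carries at least half of their variance.

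**Key words:** Sequential credibility, Location Dispersion Family, Minimax risk, Infinite divisibility, Self-decomposability

## 1 Introduction

Stochastic approximation (Robbins and Monro (1951)) corrects an estimate by a function of the latest discrepancy. In experience rating it gives premiums of the form

$$\hat\mu_n=\hat\mu_{n-1}+a_n\psi(x_n-\hat\mu_{n-1}),\qquad \hat\mu_0=m. \tag{1}$$

Here $x_n=\mu+\varepsilon_n$ is the claim in year $n$. The fair premium $\mu$ has a structure distribution with mean $m$ and variance $R_0$, and the errors $\varepsilon_n$ have variance $V$. The linear formula of Bühlmann (1967) is the case $\psi(x)=x$. Its risk $R_n=E(\hat\mu_n-\mu)^2$ equals $1/(n/V+1/R_0)$ for every such structure distribution.

Landsman and Makov (1999a, 1999b) take for $\psi$ the score $\rho$ of the errors, with $a_n=1/(n\kappa+1/R_0)$, where $\kappa=E\rho'(\varepsilon)^2/I$ and $I$ is the Fisher information. Their formula still needs only $m$ and $R_0$. Discarding a remainder in the recursion for the risk, they arrive at $1/(n\kappa+1/R_0)$. From the inequalities $\kappa\ge I\ge1/V$ they infer an improvement on linear credibility for non-Gaussian claims (1999a, Theorems 6 and 7, Remark 2).

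The remainder matters. For a normal structure distribution, the van Trees inequality (Gill and Levit (1995)) already excludes any constant above $I$. This leaves the interval between $1/V$ and $I$, and our aim is to locate the limit of the approach inside it.

Section 3 treats a fixed fair premium, where the limit is a number $K$. For infinitely divisible claims, including two of the three main examples of Landsman and Makov, $K=1/V$ and no improvement can be guaranteed. For all other claims in our model, once $R_0$ is small, a formula of type (1) improves on linear credibility for every $n$ and every structure distribution.

Section 4 treats a drifting fair premium, where the limit is a second number $J$. There the loss persists in the steady state. For log-concave claims, the chain of Landsman and Makov extends to

$$1/V\le K\le J\le I\le\kappa .$$

The score is known to be the asymptotically best transformation in the Robbins–Monro process (Anbar (1973)). It is also the basis of score-driven filters (Masreliez (1975), Creal, Koopman and Lucas (2013)). Hansen and Tong (2026) justify these filters locally under a Gaussian predictive law. Tracking theory for small, diffusion-like steps also leads to the score and to $I$; see Benveniste, Métivier and Priouret (1990), Nelson and Foster (1994), and recently Livieri and Palmari (2026). A variance constraint, however, also permits rare large deviations of the fair premium, and these change the constants.

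For one observation, the posterior mean is linear when the characteristic function of the signal is a power of that of the noise (Diaconis and Ylvisaker (1985), Akyol, Viswanatha and Rose (2012)). The infinitely divisible case of our first lower bound, with $n=1$, follows from this known fact. The number $K$ is a sign-constrained relative of the variance bounds of Barankin (1949), Chapman and Robbins (1951) and Kiefer (1952). The Cauchy–Schwarz step in Theorem 2 follows the scheme of Weinstein and Weiss (1988). To our knowledge, the identification of $K$ and $J$ as sharp constants, the two characterizations, and the bound (9) are new. All proofs are in Section 5.

## 2 Location Dispersion Family

Throughout, $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ are i.i.d. and independent of the fair premium. Their density $f$ is positive and locally absolutely continuous, with mean $0$ and variance $V<\infty$. The score is $\rho=-f'/f$, and $I=E\rho(\varepsilon)^2<\infty$. In the Location Dispersion Family, $f$ is the centered version of $a(\lambda)\exp(\lambda u(x))$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f)$, and $\iota(x)=x$.

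Let $\mathcal L$ be the space of Lipschitz functions with $E\psi(\varepsilon)=0$, and let $\mathcal L^+$ consist of its nondecreasing members. For $\psi\in\mathcal L$, define the trend and its secant slope by

$$g_\psi(t)=E\psi(\varepsilon+t),\qquad A_\psi(t)=g_\psi(t)/t,\qquad A_\psi(0)=g_\psi'(0)=\langle\rho,\psi\rangle .$$

Since $g_\psi'(t)=E\psi'(\varepsilon+t)=E\rho(\varepsilon)\psi(\varepsilon+t)$, both $g'_\psi$ and $A_\psi$ are bounded and Lipschitz.

For a probability measure $\nu$ on $\mathbb R$, put

$$D_t(x)=\frac{f(x-t)-f(x)}{t f(x)},\qquad D_0=\rho,\qquad h_\nu=\int D_t\,\nu(dt).$$

The quantity $E(1+|\varepsilon|)|D_t(\varepsilon)|$ is at most $E(2+|\varepsilon|)|\rho(\varepsilon)|$ for $|t|\le1$, and at most $3+2E|\varepsilon|$ otherwise. Fubini's theorem therefore gives

$$Eh_\nu(\varepsilon)=0,\qquad E\psi(\varepsilon)h_\nu(\varepsilon)=\int A_\psi\,d\nu\quad(\psi\in\mathcal L). \tag{2}$$

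**Definition 1** *The secant information of $f$ is $K=\inf_\nu\|h_\nu\|^2$.*

**Theorem 1** *The infimum is attained, and*

$$K=\sup\{\|\psi\|^{-2}:\ \psi\in\mathcal L,\ A_\psi(t)\ge1\text{ for all }t\}. \tag{3}$$

If the constraint in (3) were imposed only at $t=0$, the supremum would be $I$.

## 3 Optimal stepwise precision

**Definition 2** *A constant $c$ is guaranteed at $R_0$ if some sequence of estimators, sequential or not, satisfies*

$$R_n\le\frac1{nc+1/R_0}\qquad\text{for all }n\ge1 \tag{4}$$

*under every structure distribution with mean $m$ and variance $R_0$. The supremum of these constants is denoted by $c^*(R_0)$.*

**Theorem 2** *(i) For each $R_0>0$ there is a structure distribution with mean $m$ and variance $R_0$ under which every estimator based on $x_1$ has $R_1\ge1/(K+1/R_0)$. Under the same distribution, for every $n$, every semilinear estimator $\sum_{i\le n}\psi_i(x_i)$ with square integrable terms has*

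$$R_n\ge\frac1{nK+1/R_0}.$$

*(ii) Let $\psi\in\mathcal L$ have Lipschitz constant $\ell$ and $A_\psi\ge1$, and put $c=(\|\psi\|+\ell\sqrt{R_0})^{-2}$. Then formula (1) with $a_n=c/(nc+1/R_0)$ guarantees $c$.*

*Consequently $1/V\le c^*(R_0)\le K$ for all $R_0$, and $c^*(R_0)\to K$ as $R_0\to0$.*

Thus linear-fractional gains are enough to reach the limit. Semilinear estimators are those of De Vylder (1976).

**Theorem 3** *We have $1/V\le K\le I$, and $K=1/V$ if and only if $\varepsilon$ is infinitely divisible.*

*Suppose further that $f$ is log-concave and $E|\rho(\varepsilon+t)|<\infty$ for all $t$. If $E\rho(\varepsilon+t)/t\ge I$ for all $t\neq0$, then $K=I$. If this inequality fails at some $t$ with $D_t\in L^2(f)$, then $K<I$.*

### 3.1 Examples

- The log gamma and hyperbolic distributions are infinitely divisible, and indeed self-decomposable (Shanbhag and Sreehari (1977), Halgreen (1979)). Hence $c^*(R_0)=1/V$ for every $R_0$.
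- The symmetric log generalized inverse Gaussian density $f\propto\exp(-b\cosh x)$ has $E\rho(\varepsilon+t)=I\sinh t$. Hence $K=I$.
- The exponential power density $f\propto\exp(-\lambda|x|^\delta)$, $\delta\ge1$, shows all three possibilities.
  - For $\delta=1$ it is infinitely divisible, so $K=1/V$.
  - For $\delta\ge2$, the derivative of $E\rho(\varepsilon+t)$ is a multiple of $E|\varepsilon+t|^{\delta-2}$, which is least at $t=0$. So $K=I$.
  - For $1<\delta<2$ we have $1/V<K<I$. Indeed, $E\rho(\varepsilon+t)/t\to0$ at infinity and every $D_t$ is in $L^2(f)$. The tails are also too light for a non-Gaussian infinitely divisible law (Sato (1999), Theorem 26.1).

**Remark 1** For log gamma and hyperbolic claims the score is bounded below, say by $-C$. Formula (1) with $\psi=\rho$ and any positive gains then gives $\hat\mu_n\ge m-C\sum_{i\le n}a_i$. Take the two-point structure distribution with mass $R_0/(R_0+t^2)$ at $m-t$, and let $t\to\infty$. The worst-case risk of the score formula is thus at least $R_0$ for every $n$.

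**Remark 2** Theorem 2 concerns a bound that holds for all $n$ and all structure distributions. It does not exclude $nR_n\to1/I$ for a fixed one. The next section gives a limit that persists as experience accumulates.

## 4 Evolving fair premium

As in Jones and Gerber (1975), we now allow the risk to change:

$$x_n=\mu_n+\varepsilon_n,\qquad \mu_{n+1}=\mu_n+\xi_n,\qquad E\mu_1^2<\infty .$$

The $\xi_n$ are i.i.d. and independent of $\mu_1$ and the errors. We know only that $E\xi=0$ and $E\xi^2\le q$. Consider the time-homogeneous formulae

$$\hat\mu_n=\hat\mu_{n-1}+\psi(x_n-\hat\mu_{n-1}). \tag{5}$$

We call (5) *order-preserving* if the new premium is nondecreasing in both the claim and the old premium. This means that $\psi$ and $\iota-\psi$ are nondecreasing. With $e_n=\mu_{n+1}-\hat\mu_n$, put

$$r(\psi,\xi)=\limsup_{N\to\infty}\frac1N\sum_{n<N}Ee_n^2,\qquad r^*(q)=\inf_\psi\sup_\xi r(\psi,\xi).$$

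The infimum is over all order-preserving $\psi$, which may depend on $q$ in any way. The best linear formula has risk asymptotic to $\sqrt{qV}$.

Let $U$ have density $2v$ on $[0,1]$. For nonzero $\psi\in\mathcal L^+$ we have $A_\psi>0$, and we define

$$M(\psi)=\sup_t E\frac1{A_\psi(tU)}=\sup_{t\ne0}\frac2{t^2}\int_0^t\frac{s^2}{g_\psi(s)}\,ds, \tag{6}$$

$$J=\sup_{\psi\in\mathcal L^+,\ \psi\neq0}\frac{A_\psi(0)}{M(\psi)\|\psi\|^2}. \tag{7}$$

We shall use the following regularity condition.

**(C)** $D_t\to\rho$ in $L^2(f)$ as $t\to0$. Moreover, either $f$ is log-concave or $D_t\in L^2(f)$ for all $t$.

**Theorem 4** *Under (C),*

$$r^*(q)=(1+o(1))\sqrt{q/J}\qquad(q\to0). \tag{8}$$

**Theorem 5** *(i) $1/V\le J\le I$. If $f$ is log-concave, then $K\le J$.*

*(ii) If $\varepsilon$ is self-decomposable, then*

$$J\le\frac{1+\sqrt{IV}}{2V}. \tag{9}$$

*(iii) $J=1/V$ if and only if $\varepsilon$ is self-decomposable and its Gaussian component has variance at least $V/2$.*

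Since $\sqrt y-1\le(y-1)/2$, the bound (9) puts $J$ at most a quarter of the way from $1/V$ to $I$.

This loss comes from the form of the formula and not from a lack of information in the claims. To show this, we adapt the classical one-step correction of a pilot estimator.

**Theorem 6** *Let $E\varepsilon^4<\infty$, and let $\psi\in\mathcal L$ have $A_\psi(0)=1$. With $b=q^{1/3}$ and $a=\sqrt q/\|\psi\|$, put*

$$\tilde\mu_n=(1-b)\tilde\mu_{n-1}+bx_n,\qquad \hat\mu_n=(1-a)\hat\mu_{n-1}+a\{\tilde\mu_{n-1}+\psi(x_n-\tilde\mu_{n-1})\}.$$

*The worst-case long-run risk of $\hat\mu_n$ is at most $(\|\psi\|+o(1))\sqrt q$ as $q\to0$. Here $\|\psi\|$ can be taken arbitrarily close to $I^{-1/2}$.*

### 4.1 Examples

Condition (C) holds whenever $\rho$ is bounded, by dominated convergence. This covers Student's distribution with more than two degrees of freedom.

It also holds for log-concave $f$ with $Ee^{s|\rho(\varepsilon)|}<\infty$ for some $s>0$, and hence for all examples of Section 3.1. To see this, put $L_t=f(\cdot-t)/f$. Where $L_t\ge1$, concavity gives $|D_t|\le|\rho|e^{|t\rho|}$. Elsewhere $|D_t|\le2|\sqrt{L_t}-1|/|t|$, and this bound converges in $L^2(f)$ because $I<\infty$. Vitali's theorem then applies.

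The following statements concern the limit $q\to0$.

- For log gamma claims with $\lambda=1$, we have $K=1/V\approx0.608$, $J\le0.694$, $I=1$ and $\kappa=2$. An order-preserving formula saves at most 6.4% of the linear risk in the worst case. Theorem 6 saves about 22%.
- For Laplace claims, the corresponding figures are 9% and 29%.
- If $\varepsilon$ is the sum of a Laplace variable and an independent normal variable of at least the same variance, no order-preserving formula saves anything, although $I>1/V$.

## 5 Proofs

### 5.1 Two tools

By Kolmogorov's representation (Billingsley (1995), Section 28), a centered variable $Y$ of variance $R$ is infinitely divisible if and only if

$$Ee^{iuY}=\exp\Big(R\int\frac{e^{iut}-1-iut}{t^2}\,\nu(dt)\Big)$$

for a probability measure $\nu$, its *canonical measure*. Every $\nu$ occurs in this way. Differentiating, and using uniqueness for a linear differential equation, we see that the representation is equivalent to

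$$E\,Ye^{iuY}=R\,p_\nu(u)\,Ee^{iuY},\qquad p_\nu(u)=\int\frac{e^{iut}-1}{t}\,\nu(dt). \tag{10}$$

The definition of $h_\nu$ gives

$$E\,h_\nu(\varepsilon)e^{iu\varepsilon}=p_\nu(u)\,Ee^{iu\varepsilon}. \tag{11}$$

By uniqueness of Fourier transforms,

$$h_\nu=\iota/V\iff\varepsilon\text{ is infinitely divisible with canonical measure }\nu. \tag{12}$$

Put $\bar A_\psi(t)=EA_\psi(tU)$. Let $\omega_L\in\mathcal L^+$ be the centered version of $(x-L)_+-(-x-L)_+$. The functions $A_{\omega_L}$ and $\bar A_{\omega_L}$ are nonnegative and tend to $1$ at $\pm\infty$. Also $\|\omega_L\|\to0$ as $L\to\infty$.

**Lemma 1** *Let $\mathcal C$ be $\mathcal L$ or $\mathcal L^+$, and let $F_\psi$ stand for $A_\psi$ or for $\bar A_\psi$. Let $N$ be sublinear on $\mathcal C$ with $N(\psi)\le C\|\psi\|$. If $\inf_tF_\psi(t)\le N(\psi)$ on $\mathcal C$, then some probability measure $\nu$ satisfies $\int F_\psi\,d\nu\le N(\psi)$ on $\mathcal C$.*

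*Proof.* In the space of bounded continuous functions, consider those $F$ with $F\le F_\psi-N(\psi)$ for some $\psi\in\mathcal C$. They form a convex cone that misses the open convex cone $\{\inf F>0\}$. Separation gives a positive linear functional $\Lambda$ with $\Lambda(1)=1$ and $\Lambda(F_\psi)\le N(\psi)$.

Now $F_{\omega_L}$ is nonnegative and exceeds $1/2$ outside a compact set, while $\Lambda(F_{\omega_L})\le C\|\omega_L\|\to0$. So $\Lambda$ is tight, and it is integration against a probability measure. ∎

### 5.2 Proofs of Theorems 1–3

**Theorem 1.** Let $K_0$ be the supremum in (3). If $A_\psi\ge1$, then (2) gives $1\le\|\psi\|\|h_\nu\|$ for every $\nu$. Hence $K_0\le K\le\|h_{\delta_0}\|^2=I$.

By homogeneity, $\inf A_\psi\le\sqrt{K_0}\|\psi\|$ on $\mathcal L$. Lemma 1 and (2) give a measure $\nu$ with

$$E\psi(\varepsilon)h_\nu(\varepsilon)\le\sqrt{K_0}\,\|\psi\|\qquad(\psi\in\mathcal L).$$

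Centering a function leaves the left side unchanged and lowers its norm, so this holds for all Lipschitz $\psi$. By density, $\|h_\nu\|^2\le K_0$. ∎

**Theorem 2.** (i) Let $\nu$ attain $K$, and write $h=h_\nu$. Let $\theta=\mu-m$ be centered and infinitely divisible, with variance $R_0$ and canonical measure $\nu$. By (10) and (11),

$$E\big[(\theta/R_0-h(\varepsilon_j))\,e^{iu(\theta+\varepsilon_j)}\big]=0\quad\text{for all }u .$$

Hence $E[\theta/R_0-h(\varepsilon_j)\mid x_j]=0$.

Put $S=\theta/R_0-\sum_{i\le n}h(\varepsilon_i)$. For $i\ne j$, the variable $h(\varepsilon_i)$ is centered and independent of $x_j$. So $E[S\mid x_j]=0$ for each $j\le n$, and every semilinear $\hat\mu$ satisfies

$$E\,S(\mu-\hat\mu)=E\,S\theta=1 .$$

Since $ES^2=1/R_0+nK$, the Cauchy–Schwarz inequality gives the bound. For $n=1$, every estimator of finite risk is semilinear.

(ii) Write $r_n=1/(nc+1/R_0)$ and suppose that $R_{n-1}\le r_{n-1}$. Since $\ell\ge1$, we have $cR_0\le1$, and so

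$$a:=a_n=\frac{cr_{n-1}}{1+cr_{n-1}}\le\frac12 .$$

Let $e=\mu-\hat\mu_{n-1}$. Then $eg_\psi(e)\ge e^2$, and Minkowski's inequality gives $E\psi(e+\varepsilon_n)^2\le1/c$. Therefore

$$R_n\le(1-2a)R_{n-1}+a^2/c\le(1-a)^2r_{n-1}+a^2/c=r_n .$$

The last assertion of the theorem follows from (i), (ii), (3) and the linear formula. ∎

**Theorem 3.** We have seen that $K\le I$. By (2), $\langle h_\nu,\iota\rangle=1$ whenever $h_\nu\in L^2(f)$. So $\|h_\nu\|^2\ge1/V$, with equality exactly when $h_\nu=\iota/V$. The minimum in Definition 1 is attained, so (12) gives the characterization.

If $f$ is log-concave, every $D_t$ is nondecreasing. Let $\varepsilon'$ be an independent copy of $\varepsilon$. For $h_\nu\in L^2(f)$, Tonelli's theorem gives

$$\langle h_\nu,\rho\rangle=\tfrac12E\big(h_\nu(\varepsilon)-h_\nu(\varepsilon')\big)\big(\rho(\varepsilon)-\rho(\varepsilon')\big)=\int E\,D_t(\varepsilon)\rho(\varepsilon)\,\nu(dt).$$

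The last integrand equals $E\rho(\varepsilon+t)/t$, or $I$ at $t=0$. If it is always at least $I$, then $\|h_\nu\|^2\ge I$.

If instead $D_t\in L^2(f)$ and $\langle D_t,\rho\rangle<I$, then $\|(1-p)\rho+pD_t\|^2<I$ for small $p>0$. ∎

### 5.3 Proof of Theorem 4: the upper bound

Fix a nonzero $\psi\in\mathcal L^+$ with $M=M(\psi)<\infty$. Adding a small positive multiple of $\iota$ does not increase $M$, and it changes $\|\psi\|$ and $A_\psi(0)$ arbitrarily little. We may therefore assume that $A=A_\psi$ is bounded away from zero. Write $g=g_\psi$ and

$$W(t)=\int_0^t\frac{s}{A(s)}\,ds .$$

Then $0\le W(t)\le Mt^2/2$ and $W'(s)g(s)=s^2$. The function $W''=2/A-g'/A^2$ is bounded and Lipschitz, and $W''(0)=1/A(0)$.

Use the formula $a\psi$, which is order-preserving for small $a$. For $e'=e-a\psi(e+\varepsilon)$, Taylor's formula gives

$$E[W(e')\mid e]=W(e)-ae^2+a^2Q(e,a).$$

Here $|Q|\le C(1+e^2)$. By dominated convergence, $Q$ is continuous at $(0,0)$, with value $\|\psi\|^2/(2A(0))$. Likewise, for fixed $y$,

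$$EW(y+\xi)-W(y)=E\,\xi^2\!\int_0^1(1-v)W''(y+v\xi)\,dv\le EW(\xi)+Cq|y|\le q\big(M/2+C|y|\big).$$

Thus, for each $\delta>0$ and all small $a$, uniformly in the law of $\xi$,

$$EW(e_n)-EW(e_{n-1})\le-\big(a-C_\delta(a^2+q)\big)Ee_{n-1}^2+a^2\Big(\frac{\|\psi\|^2}{2A(0)}+\delta\Big)+q\Big(\frac M2+\delta\Big).$$

Sum over $n$, use $W\ge0$, and take $a=\sqrt{qMA(0)}/\|\psi\|$. Letting $q\to0$ and then $\delta\to0$ gives

$$\limsup_{q\to0} r^*(q)/\sqrt q\le\big(M\|\psi\|^2/A(0)\big)^{1/2}.$$

It remains to optimize over $\psi$. ∎

### 5.4 Proof of Theorem 4: the lower bound

Write $\beta=\sqrt q$. Suppose that, along a sequence $\beta\to0$, there are order-preserving $\psi=\psi_\beta$ with $\sup_\xi r(\psi,\xi)\le c\beta$. We prove that $c\ge J^{-1/2}$, passing to subsequences as needed.

We use only the step $\xi\equiv0$ and, for fixed $t\ne0$, the step $\xi^{(t)}$ that equals $t$ with probability $q/(q+t^2)$ and $-q/t$ otherwise. All are admissible and have $E|\xi|=O(\beta^2)$.

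**Step 0. Stationarity and truncation.** The errors form a Feller chain. Any limit point of their averaged laws is invariant and has second moment at most $c\beta$. Fix one such law for each $\xi$.

Let $\zeta=O(\sqrt\beta)$ be a median of the invariant law for $\xi\equiv0$. Replace the error by its difference from $\zeta$, and $\psi$ by $\psi(\cdot+\zeta)$. For each $\xi$ we then have a variable $e$, independent of $(\varepsilon,\xi)$, such that

$$e'+\xi\overset d=e,\qquad e':=e-\psi(e+\varepsilon),\qquad E(e+\zeta)^2\le c\beta .$$

In particular $Ee^2=O(\beta)$. For $\xi\equiv0$, zero is a median of $e$.

By (C), there is $\tau>0$ with $\sup_{|s|\le\tau}\|D_s\|<\infty$. Let $[y]$ denote $y$ clipped to $[-\tau,\tau]$, and let $\chi$ be $\psi$ clipped to $[-2\tau,2\tau]$. Put

$$\sigma=\|\chi\|,\qquad z=\chi(e+\varepsilon),\qquad \mathcal N=\{|e|\le\tau/16\}.$$

Then $P(\mathcal N^c)=O(\beta)$. For $|s|\le\tau$,

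$$E\chi(s+\varepsilon)=E\chi(\varepsilon)+s\langle\chi,D_s\rangle,\qquad E|\chi(s+\varepsilon)|\le C\sigma. \tag{13}$$

Since $e'$ is nondecreasing in $e$, we have $|[e']-[e]|\le|\chi([e]+\varepsilon)|$. On $\mathcal N$ we have $[e']=[e-z]$.

Let $H$ be $\ell$-Lipschitz on $[-\tau,\tau]$, and start from $EH([e'+\xi])=EH([e])$. Removing $\xi$ costs $O(\ell\beta^2)$. Removing the event $\mathcal N^c$ costs $O(\ell\beta\sigma)$, by (13). Hence

$$E\big[H([e-z])-H(e);\mathcal N\big]=O\big(\ell(\beta\sigma+\beta^2)\big). \tag{14}$$

The function $\chi$ is 1-Lipschitz. So on $\mathcal N$ the event $|e-z|>\tau$ forces $|\chi(\varepsilon)|>\tau/2$, which has probability $O(\sigma^2)$. If $H$ is $\ell$-Lipschitz on all of $\mathbb R$, it follows that

$$E\big[H(e-z)-H(e);\mathcal N\big]=O\big(\ell(\beta\sigma+\beta^2+\sigma^2)\big). \tag{15}$$

**Step 1. The corrections have size $\beta$.** Take $\xi\equiv0$. From (15) with $H(y)=y$, together with (13),

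$$E\chi(\varepsilon)=O(\sigma\sqrt\beta+\sigma^2+\beta^2). \tag{16}$$

On $\mathcal N$ we have $[e-z]^2-e^2\ge z^2/8-2ez$. This is clear if $|e-z|\le\tau$. Otherwise it follows from $\tau^2-e^2+2ez\ge\tau^2/2\ge z^2/8$. So (14) with $H(y)=y^2$, together with (13) and (16), gives

$$E[z^2;\mathcal N]=O(\beta\sigma+\sqrt\beta\,\sigma^2+\beta^2).$$

On the other hand, $z_+\ge\chi(\varepsilon)_+$ when $e\ge0$, and $z_-\ge\chi(\varepsilon)_-$ when $e\le0$. Since zero is a median of $e$,

$$E[z^2;\mathcal N]\ge(1/2-O(\beta))\sigma^2 .$$

We conclude that $\sigma=O(\beta)$ and $E\chi(\varepsilon)=O(\beta^{3/2})$.

The functions $\varphi_\beta=\chi/\beta$ are nondecreasing and bounded in $L^2(f)$. As $f>0$, they are locally uniformly bounded. By Helly's theorem we may assume that:

- $\varphi_\beta\to\varphi$ pointwise and weakly in $L^2(f)$, with $E\varphi(\varepsilon)=0$;
- $E\chi(\varepsilon)/\beta^{3/2}\to\gamma_0$;
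- $G_\beta(s):=E\varphi_\beta(s+\varepsilon)\to G(s)\in[-\infty,\infty]$ for every $s$.

The function $G$ is nondecreasing, and $G(s)=s\langle\varphi,D_s\rangle$ for $|s|\le\tau$. Put $\gamma=\langle\varphi,\rho\rangle$.

**Step 2. The cost of small errors.** Fix $t\ne0$ and take $\xi=\xi^{(t)}$. Along a further subsequence, $Z_\beta=e/\sqrt\beta$ converges in law to a square integrable variable $Z$. By Skorokhod's representation we may assume almost sure convergence, with $\varepsilon$ independent of the sequence.

Let $B$ be convex and $C^2$, with $B''$ compactly supported. Apply (15) to $H(y)=\beta B(y/\sqrt\beta)$, for which $\ell=O(\sqrt\beta)$. Taylor's formula and division by $\beta^2$ give

$$E\Big[\varphi_\beta(e+\varepsilon)^2\!\int_0^1\!(1-v)B''\big(Z_\beta-vz/\sqrt\beta\big)\,dv;\ \mathcal N\Big]=\beta^{-3/2}E[B'(Z_\beta)z;\mathcal N]+o(1).$$

By (13), (C) and uniform integrability, the right side tends to $EB'(Z)(\gamma_0+\gamma Z)$. On the left, monotonicity gives $\varphi_\beta(e+\varepsilon)\to\varphi(\varepsilon)$ almost surely. By Fatou's lemma,

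$$EB'(Z)(\gamma_0+\gamma Z)\ge\tfrac12\|\varphi\|^2EB''(Z).$$

The choices $B(y)=\pm y$ give $\gamma_0=-\gamma EZ$. Letting $B''\uparrow1$ with $B'(0)=0$, we obtain

$$\gamma\operatorname{Var}Z\ge\tfrac12\|\varphi\|^2. \tag{17}$$

**Step 3. The cost of large errors.** Keep $\xi=\xi^{(t)}$ and let $t>0$; the case $t<0$ is symmetric. Let $w\ge0$ be a $C^1$ function supported in $[\delta,d]\subset(0,t)$, where

$$G(d+)<\infty,\qquad w(s)G(s+)<s^2\quad\text{on }[\delta,d].$$

By compactness and monotonicity, $w(s)G_\beta(s)\le s^2$ on $[\delta,d]$ for small $\beta$. Choose $d<d_1<d_2$ with $G(d_2)<\infty$.

We first show that, for each $\eta>0$,

$$P(\chi(d_1+\varepsilon)>\eta)=o(\beta). \tag{18}$$

Write $\{\chi>\eta\}=(y,\infty)$; if this set is empty there is nothing to prove. Chebyshev's inequality gives $P(\varepsilon>y)=O(\beta^2)$, so $y\to\infty$. Also

$$E\chi(d_2+\varepsilon)_+\le\beta G_\beta(d_2)+\sigma=O(\beta),$$

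so $P(\varepsilon+d_2>y)=O(\beta)$. By (C), one of three cases occurs.

- If $D_{d_1}\in L^2(f)$, the Cauchy–Schwarz inequality gives $P(\varepsilon+d_1>y)=o\big(P(\varepsilon>y)^{1/2}\big)$.
- If $f$ is log-concave and $\rho(+\infty)<\infty$, then $f(x-d_1)/f(x)$ is bounded. So $P(\varepsilon+d_1>y)=O(\beta^2)$.
- If $f$ is log-concave and $\rho(+\infty)=\infty$, then $f(x-d_1)/f(x-d_2)\to0$ as $x\to\infty$. So $P(\varepsilon+d_1>y)=o\big(P(\varepsilon+d_2>y)\big)$.

This proves (18). Splitting at level $\eta$ and then letting $\eta\to0$, we also get

$$\sup_{0\le s\le d_1}E\chi(s+\varepsilon)^2\le\sigma^2+E\chi(d_1+\varepsilon)_+^2=o(\beta). \tag{19}$$

Now put $W(y)=\int_{-\infty}^yw$. Stationarity gives

$$E[W(e)-W(e')]=E[W(e'+\xi)-W(e')].$$

Since $e'\to0$ in probability, the right side equals $\beta^2\big(t^{-2}\int w+o(1)\big)$. We bound the left side conditionally on $e$.

- If $e<\delta$, then $W(e)=0$ and the contribution is nonpositive.
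- If $e>d_1$, then $e'\ge d_1-\psi(d_1+\varepsilon)$. By (18), $e'<d$ has probability $o(\beta)$, uniformly in $e$. So the contribution is $o(\beta)$.
- If $\delta\le e\le d_1$, then (19) shows that $e'=e-z$ outside an event of probability $o(\beta)$. By Taylor's formula and (19), the contribution is $\beta w(e)G_\beta(e)+o(\beta)$, uniformly in $e$.

As $P(e\ge\delta)=O(\beta)$, the left side is at most $\beta E[e^2;e\ge\delta]+o(\beta^2)$. Hence

$$\liminf\beta^{-1}E[e^2;e\ge\delta]\ge t^{-2}\int w .$$

On $\{e\ge\delta\}$ we have $(e+\zeta)^2=(1+o(1))e^2$. By Fatou's lemma, the region $|e|<\delta$ contributes at least $\operatorname{Var}Z$ to $\liminf\beta^{-1}E(e+\zeta)^2$. The function $s^2/G(s+)$ is lower semicontinuous, so taking the supremum over $w$ gives

$$c\ge\operatorname{Var}Z+\frac1{t^2}\int_0^t\frac{s^2}{G(s)}\,ds. \tag{20}$$

In particular, $G$ does not vanish on any interval $(0,t)$. So $\varphi\neq0$, and $\gamma>0$ by (17). The number

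$$M_G=\sup_{t\ne0}\frac2{t^2}\int_0^t\frac{s^2}{G(s)}\,ds$$

is finite by (20), and positive because $G$ is finite near zero. Combining (17) and (20),

$$c\ge\frac{\|\varphi\|^2}{2\gamma}+\frac{M_G}2\ge\Big(\frac{M_G\|\varphi\|^2}{\gamma}\Big)^{1/2}. \tag{21}$$

**Step 4. Comparison with $J$.** By Mazur's lemma, there are convex combinations $\psi_j\in\mathcal L^+$ of the functions $\varphi_\beta-E\varphi_\beta(\varepsilon)$, $\beta\le1/j$, that converge in norm to $\varphi$. Then $g_{\psi_j}\to G$ pointwise, and $A_{\psi_j}(s)=\langle\psi_j,D_s\rangle$ converges uniformly on $|s|\le\tau$.

Put $\omega=\eta\iota+\omega_L/M_G$ with $\eta>0$. Then $A_\omega\ge\eta$, and $A_\omega\to\eta+1/M_G$ at infinity. So there is $T$ such that, for $|t|>T$ and all $j$,

$$E\frac1{A_{\psi_j+\omega}(tU)}\le E\frac1{A_\omega(tU)}\le M_G .$$

The functions $1/A_{\psi_j+\omega}$ are bounded by $1/\eta$. They converge pointwise, and uniformly near zero, to a limit that is at most $s/G(s)$ for $s\neq0$. Their averages in (6) therefore converge uniformly for $|t|\le T$. It follows that $\limsup_jM(\psi_j+\omega)\le M_G$, and

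$$J\ge\frac{\langle\rho,\varphi+\omega\rangle}{M_G\|\varphi+\omega\|^2}.$$

Letting $\eta\to0$ and $L\to\infty$ gives $J\ge\gamma/(M_G\|\varphi\|^2)$. By (21), $c\ge J^{-1/2}$. ∎

### 5.5 Proofs of Theorems 5 and 6

**Theorem 5.** (i) The choice $\psi=\iota$ gives $J\ge1/V$. Since $1/M(\psi)\le A_\psi(0)\le\sqrt I\|\psi\|$, we have $J\le I$.

Next, $\inf A_\psi$ is at most both $A_\psi(0)$ and $1/M(\psi)$. So $\inf A_\psi\le\sqrt J\|\psi\|$ on $\mathcal L^+$. Lemma 1 gives a measure $\nu$ with

$$E\psi(\varepsilon)h_\nu(\varepsilon)\le\sqrt J\,\|\psi\|\qquad(\psi\in\mathcal L^+).$$

By centering and dominated convergence, this extends to all bounded nondecreasing $\psi$. For log-concave $f$ the function $h_\nu$ is nondecreasing, so we may take for $\psi$ its clipping to $[-k,k]$. Then $\|\psi\|^2\le E\psi(\varepsilon)h_\nu(\varepsilon)\le\sqrt J\|\psi\|$. Letting $k\to\infty$ gives $K\le\|h_\nu\|^2\le J$.

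(ii) A law is self-decomposable if and only if it is infinitely divisible with Lévy density $k(s)/|s|$, where $k$ is nonincreasing in $|s|$ on each half-line (Sato (1999), Corollary 15.11). Away from zero, the canonical measure then has density $|s|k(s)/V$. The function $k$ is a mixture of indicators of intervals with one endpoint at zero.

So $\varepsilon$ is self-decomposable exactly when it is infinitely divisible and its canonical measure is the law of $TU$, for some $T$ independent of $U$. Its Gaussian component then has variance $V\,P(T=0)$.

Jensen's inequality gives $\bar A_\psi\ge1/M(\psi)$. By (2) and (12), for nonzero $\psi\in\mathcal L^+$,

$$\langle\iota/V,\psi\rangle=E\bar A_\psi(T)\ge1/M(\psi). \tag{22}$$

The largest eigenvalue of the quadratic form $\psi\mapsto\langle v,\psi\rangle\langle v',\psi\rangle$ is $(\|v\|\|v'\|+\langle v,v'\rangle)/2$. Since $\langle\rho,\iota\rangle=1$, we obtain

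$$\frac{A_\psi(0)}{M(\psi)}\le\langle\rho,\psi\rangle\langle\iota/V,\psi\rangle\le\frac12\Big(\sqrt{I/V}+\frac1V\Big)\|\psi\|^2 .$$

This is (9).

(iii) If $P(T=0)\ge1/2$, then (22) improves to

$$\langle\iota/V,\psi\rangle\ge\tfrac12\big(A_\psi(0)+1/M(\psi)\big)\ge\big(A_\psi(0)/M(\psi)\big)^{1/2}.$$

The Cauchy–Schwarz inequality then gives $J\le1/V$.

Conversely, let $J=1/V$ and $\chi\in\mathcal L$. For small $\eta>0$, the function $\psi=\iota+\eta\chi$ lies in $\mathcal L^+$, and

$$A_\psi(0)=1+\eta\langle\rho,\chi\rangle,\qquad M(\psi)=1-\eta\inf_t\bar A_\chi(t)+O(\eta^2),$$

$$\|\psi\|^2=V+2\eta\langle\iota,\chi\rangle+O(\eta^2).$$

The first-order term of the inequality $VA_\psi(0)\le M(\psi)\|\psi\|^2$ is

$$\inf_t\bar A_\chi(t)\le2\langle\iota/V,\chi\rangle-\langle\rho,\chi\rangle .$$

By Lemma 1 there is a variable $T'$, taken independent of $U$, such that $E\bar A_\chi(T')$ is at most the right side for all $\chi\in\mathcal L$. Both sides are linear in $\chi$, so they are equal.

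Let $\nu$ be the equal mixture of $\delta_0$ and the law of $T'U$. Then $\langle\iota/V,\chi\rangle=\int A_\chi\,d\nu$ on $\mathcal L$, and (2) gives $h_\nu=\iota/V$. By (12), $\varepsilon$ is infinitely divisible with canonical measure $\nu$. It is therefore self-decomposable, with Gaussian variance at least $V/2$. ∎

**Theorem 6.** The pilot error $\tilde e_n=\mu_{n+1}-\tilde\mu_n$ satisfies $\tilde e_n=(1-b)\tilde e_{n-1}-b\varepsilon_n+\xi_n$. Apart from an initial term that vanishes in mean square, it is the sum of two parts. The part due to the $\varepsilon_j$ has fourth moment $O(b^2)$, and the part due to the $\xi_j$ has second moment $O(q/b)$.

Write $g=g_\psi$. Since $|s-g(s)|\le C\min(|s|,s^2)$,

$$\limsup_nE\big(\tilde e_n-g(\tilde e_n)\big)^2=O(b^2+q/b)=O(q^{2/3}).$$

The error of $\hat\mu_n$ satisfies

$$e_n=(1-a)e_{n-1}+\big\{\xi_n-a\big(\psi(\tilde e_{n-1}+\varepsilon_n)-g(\tilde e_{n-1})\big)\big\}+a\big(\tilde e_{n-1}-g(\tilde e_{n-1})\big).$$

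The terms in braces are martingale differences. For large $n$, their variance is at most $q+a^2(\|\psi\|^2+o(1))$. Their accumulated variance is therefore asymptotically at most

$$\frac{q+a^2(\|\psi\|^2+o(1))}{2a-a^2}=(\|\psi\|+o(1))\sqrt q .$$

By Minkowski's inequality, the last terms accumulate to $O(q^{1/3})=o(q^{1/4})$ in $L^2$. All these estimates are uniform in the law of $\xi$.

Finally, $\mathcal L$ is dense among the centered functions of $L^2(f)$. The infimum of $\|\psi\|^2$ subject to $\langle\rho,\psi\rangle=1$ is thus $1/I$. ∎
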